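# SIGReg Targets a Sphere: The Finite-Batch Optimum of Gaussian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic design choice in self-supervised learning is the distribution toward which embeddings are regularized. LeJEPA prescribes an isotropic Gaussian, and SPHERE-JEPA replaces it by the uniform distribution on a sphere. However, both train on finite batches, and the distribution that minimizes the expected Gaussian regularizer, SIGReg, has not been determined. We show that it is never Gaussian. In every dimension $d\ge3$ and at every batch size $N\ge2$, the minimizer is a unique finite mixture of uniform distributions on concentric spheres. For $d\ge256$ and $N\le d$, it is **exactly the uniform distribution on one sphere**. As $d\to\infty$, a second shell appears at $N\sim1.807\ldots d$, and the $(J+1)$-st at $N\sim\tau_Jd^J$ for an explicit constant $\tau_J$. The standardized squared norm converges to a Gauss–Hermite quadrature rule whose order is set by the batch size. We also determine the number of shells for all $N$ and $d$, up to absolute constants.

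## 1 Introduction

Joint-embedding methods align the views of a sample and add a regularizer to prevent collapse. In LeJEPA (Balestriero and LeCun, 2025), this regularizer is SIGReg, which compares random projections of a batch with a standard normal distribution. Nicollier et al. (2026a) argue that the uniform distribution on the sphere is a better target for $k$-nearest neighbors and kernel ridge regression. Their method, SPHERE-JEPA, normalizes the embeddings and uses the spherical regularizer SUSReg.

Up to scale, the two targets differ only in the radius. A Gaussian vector has a uniform direction and a norm that fluctuates by order one around $\sqrt d$. Nicollier et al. (2026a, Section 5.3) point to the radial constraint imposed on finite batches as one reason why the two methods differ. This suggests a question: *at a finite batch size, which law of the radius does SIGReg actually favor?*

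The minibatch bias of SIGReg is of order $1/N$, so one might expect a slightly perturbed chi distribution. But a one-dimensional projection distinguishes a sphere from a Gaussian only at order $1/d$. When $N$ and $d$ are comparable, the bias is as large as the entire difference between the two targets. We prove that it removes this difference exactly, up to a sharp threshold on $N/d$. Beyond the threshold, the Gaussian is rebuilt one shell at a time, and each new shell costs another factor of order $d$ in batch size.

**Contributions.** *(i)* We minimize the expected SIGReg loss over all probability distributions and show that the minimizer consists of finitely many spherical shells. *(ii)* We prove that it is a single sphere in an explicit range that includes $N=d=256$. *(iii)* We locate every transition for polynomial batch sizes and identify the limiting radial laws. *(iv)* We give matching bounds on the number of shells, uniformly in $N$ and $d$.

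**Organization.** Section 2 fixes notation and Section 3 reviews related work. Section 4 states the main results. Section 5 applies them to LeJEPA and SPHERE-JEPA, and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Notation and Setup

Throughout, $d\ge3$ is the embedding dimension and $N\ge2$ is the batch size. The embeddings $z_1,\dots,z_N$ of one view are independent with law $P$ on $\mathbb R^d$. We write $\varphi_P$ for the characteristic function of $P$ and $(a)_j$ for the rising factorial.

**Expected regularizer.** SIGReg averages the Epps–Pulley (1983) statistic over directions $a\sim\mathrm{Unif}(\mathbb S^{d-1})$ drawn independently of the batch. For any number of directions, its expectation is

$$
\mathcal R_N(P)=\mathbb E\left[N\int_{\mathbb R}\Big|\frac1N\sum_{n=1}^Ne^{it\,a^\top z_n}-e^{-t^2/2}\Big|^2w(t)\,dt\right].
$$

This is the quantity whose gradient is estimated during training. As in Nicollier et al. (2026b), we take $w(t)=(2\pi)^{-1/2}e^{-t^2/2}$.

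**Shells.** A *shell* is the uniform distribution on a sphere centered at the origin. Radius zero is allowed.

## 3 Related Work

### 3.1 Gaussian and Spherical Regularization

Zimmermann et al. (2025) identify the population version of SIGReg with a squared maximum mean discrepancy and give an unbiased estimator of it. Nicollier et al. (2026b) carry out the analogous identification for SUSReg, and observe that its target-dependent terms are constant on the sphere. Each population loss is minimized by its nominal target.

### 3.2 Minibatch Bias

That a minibatch loss can have the wrong minimizer is known for Wasserstein losses (Bellemare et al., 2017). The $O(1/N)$ bias of SIGReg is noted by Balestriero and LeCun (2025). Recent work uses the expected statistic to study anisotropy (Das and Chaudhari, 2026), scalar normal laws (Senge, 2026), and failures of scalar encoders (arXiv:2612.26987). Zhao et al. (2026) study how batch size affects the balance with alignment. The formula for the expectation is therefore known. To our knowledge, its minimizer over all laws on $\mathbb R^d$ is not.

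### 3.3 Optimal Distributions with Discrete Support

Deducing finite support from an analytic optimality condition goes back to work on channel capacity by Smith (1971) and, for concentric shells, Shamai and Bar-David (1995). Dytso et al. (2019) characterize when a single sphere achieves capacity. Dytso et al. (2020) and Polyanskiy and Wu (2020) bound support sizes by counting zeros of analytic functions. We borrow these ideas, together with total positivity (Karlin, 1968). Our problem has no amplitude constraint, and the main work is to follow the joint dependence on $N$ and $d$.

## 4 Optimal Distributions at Finite Batch Size

**Proposition 4.1 (Finitely many shells).** *The functional $\mathcal R_N$ has a unique minimizer $P_{N,d}$ among probability measures on $\mathbb R^d$. It is a mixture of finitely many shells.*

Let $K=K(N,d)$ be the number of shells. The next result is nonasymptotic.

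**Proposition 4.2 (One sphere).** *If $d\ge256$ and $2\le N\le d$, then $P_{N,d}=\mathrm{Unif}(R\,\mathbb S^{d-1})$ for some $R$ with $0<R^2\le d-5/2$.*

To describe larger batches, set

$$
I_n=\int_1^{\sqrt{3/2}}(z^2-1)^n\,dz,\qquad
\tau_J=\frac{9^J(2J-1)!!}{(3/2)_{2J}}\cdot\frac{I_{2J-1}}{I_{2J-1}+I_{2J}}.
$$

The first values are $\tau_1=\frac{24}{101}(37-12\sqrt6)\approx1.807$, $\tau_2\approx2.944$ and $\tau_3\approx3.629$.

**Theorem 4.3 (Sharp thresholds).** *Fix $J\ge1$. Let $d\to\infty$ with $N/d^{J-1}\to\infty$ and $N/d^J\to\tau\in[0,\infty)$. For all large $d$,*

$$
K=J\quad\text{if }\tau<\tau_J,\qquad K=J+1\quad\text{if }\tau>\tau_J.
$$

*In the second case, the innermost shell has mass of order $1/N$. If $\tau$ is close enough to $\tau_J$, this shell is exactly the origin.*

In particular, if $N=d^{\beta+o(1)}$ with $\beta>0$ not an integer, there are eventually exactly $\lceil\beta\rceil$ shells.

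A new shell carries little mass when it appears. To see when it becomes significant, consider $T=(\|Z\|^2-d)/\sqrt{2d}$, which is asymptotically $\mathcal N(0,1)$ for a standard Gaussian $Z$. Let $\mathrm{GH}_J$ be the $J$-point Gauss–Hermite rule. This is the unique law with at most $J$ atoms whose moments agree with those of $\mathcal N(0,1)$ up to order $2J-1$.

**Theorem 4.4 (Limiting radial law).** *Fix $J\ge1$ and let $Z\sim P_{N,d}$. If $d\to\infty$ and $d^{J-1/2}\ll N\ll d^{J+1/2}$, then $T$ converges in law to $\mathrm{GH}_J$.*

For example, at $N=d^2$ the limit of $T$ is a fair coin on $\{-1,1\}$. The last result covers all regimes at once.

**Theorem 4.5 (Number of shells).** *There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $N\ge2$,*

$$
c\Lambda\le K(N,d)\le C\Lambda,\qquad \Lambda=1+\frac{\log N}{\log(2+d/\log N)}.
$$

Thus $K$ grows like $\log N$ in every fixed dimension.

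## 5 Consequences for LeJEPA and SPHERE-JEPA

Let $\mathcal D(P,Q)=\mathbb E_a\int|\varphi_P(ta)-\varphi_Q(ta)|^2w(t)\,dt$ be the population sliced discrepancy.

**Proposition 5.1 (SIGReg as a spherical regularizer).** *Suppose that $P_{N,d}=\mathrm{Unif}(R\,\mathbb S^{d-1})$. There is a function $\psi\ge0$ with $\psi(R)=0$ such that, for every $P$,*

$$
\mathcal R_N(P)=\min\mathcal R_N+(N-1)\,\mathcal D\big(P,\mathrm{Unif}(R\,\mathbb S^{d-1})\big)+\mathbb E_P\,\psi(\|Z\|).
$$

In this regime, expected SIGReg is population SUSReg on a rescaled sphere, plus a penalty for leaving that sphere. The identity holds for every encoder. When perfect alignment is possible, the two methods also have the same optima.

**Proposition 5.2 (Identical optima).** *Suppose that $P_{N,d}=\mathrm{Unif}(R\,\mathbb S^{d-1})$ with $R>0$. Assume that some real measurable function of the input takes the same value on all views of a sample and has an atomless law. Minimize both expected objectives over measurable encoders, with balancing weights in $(0,1)$. Then the optimal LeJEPA embeddings are exactly $R$ times the optimal normalized SPHERE-JEPA embeddings.*

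These results also bear on the minimax comparison of Nicollier et al. (2026a). Their divergent $k$-NN bound concerns smooth densities on $\mathbb R^d$, and the minimizer of SIGReg never has a density. In the range of Proposition 4.2 it is, after rescaling, the distribution that their three criteria select.

## 6 Conclusion

In high dimension, SIGReg favors a single sphere until the batch size reaches about $1.807d$. No polynomial batch size makes its minimizer reproduce Gaussian radial fluctuations. In the one-sphere regime, differences between LeJEPA and SPHERE-JEPA should therefore be sought in the soft or hard norm constraint, the relative scaling of the losses, the kernel bandwidth and the optimization.

Our results concern independent samples and the exact integral, and the numerical constants depend on $w$. We report no experiments. With imperfect alignment or limited capacity, a trained encoder need not have law $P_{N,d}$, although Proposition 5.1 still describes its loss.

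## References

- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
- R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.
- A. Dytso, M. Al, H. V. Poor and S. Shamai. On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective. *IEEE Trans. Inf. Theory* 65, 2019.
- A. Dytso, S. Yagli, H. V. Poor and S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inf. Theory* 66, 2020.
- T. W. Epps and L. B. Pulley. A test for normality based on the empirical characteristic function. *Biometrika* 70, 1983.
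- S. Karlin. Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* 111, 1964.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- L. Nicollier et al. SPHERE-JEPA: Spherical prediction with homogeneous embeddings. arXiv:2605.26900, 2026a.
- L. Nicollier et al. Expanding SPHERE-JEPA: A family of statistical regularizers for the hypersphere. arXiv:2606.17603, 2026b.
- Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
- S. Senge. LAIF: Autoresearch for the rest of us, Section 10.37.4. arXiv:2612.01141, 2026.
- S. Shamai and I. Bar-David. The capacity of average and peak-power-limited quadrature Gaussian channels. *IEEE Trans. Inf. Theory* 41, 1995.
- J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 1971.
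- *Why JEPA and LeJEPA can fail at every global optimum.* arXiv:2612.26987, 2026.
- R. Zhao et al. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.
- E. Zimmermann et al. KerJEPA: Kernel discrepancies for Euclidean self-supervised learning. arXiv:2512.19605, 2025.

## A Proofs: Radial Reduction

Set $\alpha=d/2$, $\varepsilon=1/(N-1)$, $u=t^2/2$ and $g=e^{-u}$. Let $\mathcal H$ be the space of real even functions in $L^2(w)$. Under $w$, the variable $u$ has law $\mathrm{Gamma}(1/2)$, so

$$
\langle u^j,e^{-xu}\rangle=(1/2)_j(1+x)^{-j-1/2}.\tag{1}
$$

We index shells by $S=\|z\|^2/d$. If $U$ is uniform on $\mathbb S^{d-1}$, a projection of the shell $S$ has characteristic function

$$
\Phi_S(t)=\mathbb E\cos\big(t\sqrt{dS}\,U_1\big)={}_0F_1(;\alpha;-\alpha Su).
$$

Write $\Phi_\nu=\int\Phi_S\,d\nu(S)$. Then $g=\Phi_\gamma$, where $\gamma$ is the law of $\chi_d^2/d$. The *potential* of $q\in\mathcal H$ is $V_q(S)=\langle q,\Phi_S\rangle$.

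For $d\ge3$, the density of $\sqrt d\,U_1$ is at most $(2\pi)^{-1/2}$. With $U'$ an independent copy of $U$, this gives

$$
\|\Phi_S\|^2=\mathbb E\,e^{-dS(U_1-U_1')^2/2}\le\min(1,S^{-1/2}).\tag{2}
$$

For complex $S$ we have $|\Phi_S(t)|\le e^{|t|\sqrt{d|S|}}$. Hence $V_q$ is entire, and

$$
|V_q(S)|\le\sqrt2\,\|q\|\,e^{d|S|}.\tag{3}
$$

**Proof of Proposition 4.1.** The empirical characteristic function has variance $(1-|\varphi_P|^2)/N$. Completing the square gives

$$
\mathcal R_N(P)=\text{const}+(N-1)\,\mathbb E_a\int|\varphi_P(ta)-(1+\varepsilon)g(t)|^2w(t)\,dt.\tag{4}
$$

If $\nu$ is the law of $S$ under $P$, then $\mathbb E_a\varphi_P(ta)=\Phi_\nu(t)$. The expectation in (4) therefore equals

$$
\|\Phi_\nu-(1+\varepsilon)g\|^2+\mathbb E_a\int|\varphi_P(ta)-\Phi_\nu(t)|^2w(t)\,dt.\tag{5}
$$

The second term vanishes exactly when $P$ is rotation invariant. It remains to minimize the first.

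By (2), setting $\Phi_\infty=0$ makes $S\mapsto\Phi_S$ continuous on $[0,\infty]$. A minimizing probability measure $\mu$ on this compact space exists. Put

$$
h=\varepsilon^{-1}\big(\Phi_\mu-(1+\varepsilon)g\big),\qquad\theta=-\min V_h.
$$

By convexity, *$\mu$ is optimal if and only if it is supported on the minimizers of $V_h$.* Thus $\langle h,\Phi_\mu\rangle=-\theta$ and $\langle h,g\rangle\ge-\theta$, which give $\|h\|^2\le\theta$. The function $h$ is continuous with $h(0)=-1$, so $h\ne0$. Comparison with $\gamma$ gives $\|h\|\le1$. Using (2),

$$
0<\|h\|^2\le\theta\le\|h\|\le1.\tag{6}
$$

Since $V_h(\infty)=0>-\theta$, the support of $\mu$ is bounded. It lies in the zero set of the nonconstant entire function $V_h+\theta$, so it is finite. Strict convexity of the squared norm determines $\Phi_\mu$, and hence the rotation-invariant law $P$. ∎

The symbols $\mu,h,\theta$ keep these meanings below.

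**Proof of Proposition 5.1.** In (4), write $\varphi_P-(1+\varepsilon)g=(\varphi_P-\Phi_\mu)+\varepsilon h$ and expand the square. This gives the identity with $\psi(r)=2(V_h(r^2/d)+\theta)$. ∎

**Proof of Proposition 5.2.** Formulas (4) and (5) hold for SUSReg with $g$ replaced by the characteristic function of its target. For normalized embeddings $\nu$ is fixed, so the uniform law is the unique minimizer.

Every law on $\mathbb R^d$ is a measurable image of the given atomless invariant variable. In each method, alignment and regularization can therefore be minimized simultaneously. The optimal embeddings are exactly the view-invariant ones with law $\mathrm{Unif}(R\,\mathbb S^{d-1})$ and $\mathrm{Unif}(\mathbb S^{d-1})$, respectively. ∎

## B Proofs: One Sphere

Assume $d\ge256$. Let $M_b(x)={}_1F_1(3/2;b;-x)$ and $X\sim\mathrm{Beta}(\alpha+\frac12,\frac12)$. Define the positive functions

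$$
A(s)=M_\alpha(\alpha s),\qquad B(s)=M_{\alpha+1}(\alpha s/2),\qquad D(s)=\mathbb E\,M_d(2dsX).
$$

The variable $(U_1-U_1')^2/4$ is a product of independent $\mathrm{Beta}(\frac12,\alpha-\frac12)$ and $\mathrm{Beta}(\alpha-\frac12,\alpha-\frac12)$ variables. Expanding in power series and using (1) and (2) gives

$$
\langle\Phi_s,u\rangle=\tfrac12A(s),\qquad
\langle g,\partial_s\Phi_s\rangle=-2^{-5/2}B(s),\qquad
\langle\Phi_s,\partial_s\Phi_s\rangle=-\tfrac12D(s).\tag{7}
$$

**Lemma B.1.** *If $s>0$ and $D(s)/B(s)=2^{-3/2}(1+\varepsilon)<A(s)$, then $\mu=\delta_s$.*

*Proof.* We use the variation-diminishing theorem (Karlin, 1968, Chapter 5). A kernel that is totally positive of order three maps a function with $n\le2$ sign changes to one with at most $n$. If there are exactly $n$, the signs occur in the same order. The kernel $(x-y)_+^\beta$ is totally positive of order three for $\beta\ge1$ (Karlin, 1964). So is $\sinh(xy)$ on $(0,\infty)^2$, by the Cauchy–Binet formula applied to its power series.

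Fix $\ell>0$. Let $p$ be the density of $\sqrt{ds}\,U_1$, and let $v=e^{-x^2/2}*(p-\ell w)$. With $r=\sqrt{dS}$, the potential of $\Phi_s-\ell g$ is $\mathbb E\,v(rU_1)$. For positive constants $c_1,c_2$,

$$
\begin{aligned}
(p-\ell w)'(y)&=y\big[\ell w(y)-c_1(ds-y^2)_+^{(d-5)/2}\big],\\
v'(x)&=2\int_0^\infty e^{-(x^2+y^2)/2}\sinh(xy)\,(p-\ell w)'(y)\,dy,\\
\partial_r\,\mathbb E\,v(rU_1)&=c_2\,r^{1-d}\int_0^\infty(r^2-x^2)_+^{(d-3)/2}\,x\,v'(x)\,dx.
\end{aligned}
$$

On $(0,\infty)$, the set where the first function is negative is an interval, because $y^2+(d-5)\log(ds-y^2)$ is concave in $y^2$. Hence the derivative of the potential never takes the signs $-,+,-$ at three increasing points.

By (7), its derivative in $S$ is $2^{-5/2}B(S)(\ell-\varrho(S))$, where $\varrho$ is continuous and independent of $\ell$. Moreover, $\varrho(0)=2^{3/2}A(s)>1+\varepsilon=\varrho(s)$.

If $\varrho(S)<1+\varepsilon$ for some $S<s$, taking $\ell$ slightly below $1+\varepsilon$ produces the forbidden signs at $0,S,s$. If $\varrho(S)>1+\varepsilon$ for some $S>s$, taking $\ell$ slightly above $1+\varepsilon$ produces them at $0,s,S$. Thus for $\ell=1+\varepsilon$ the potential is minimized at $s$, which is the optimality condition. ∎

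**Lemma B.2.** *For $b>5/2$ and $x\ge0$, we have $-M_b'(x)/M_b(x)\le\frac{3/2}{b+x-5/2}$. Moreover,*

$$
-\log M_b(x)=\tfrac32\log\Big(1+\frac xb\Big)+\vartheta\,\frac{15}{8b}\Big(\frac x{b+x}\Big)^2
\quad\text{for some}\quad \frac b{b+1}\le\vartheta\le\Big(\frac b{b-5/2}\Big)^2.
$$

*Proof.* The ratios $m_j=(-1)^jM_b^{(j)}/M_b$ are the moments of the density proportional to $y^{1/2}(1-y)^{b-5/2}e^{-xy}$ on $(0,1)$. Its likelihood ratio to the Gamma law of shape $3/2$ and rate $b+x-5/2$ is decreasing. This gives the bound on $m_1$, and also $m_2\le\frac{15}4(b+x-\frac52)^{-2}$.

Kummer's equation and its derivative read

$$
(b+x)m_1=\tfrac32+xm_2,\qquad(b+x+1)m_2=\tfrac52m_1+xm_3.
$$

They imply $m_2\ge\frac{15/4}{(b+x)(b+x+1)}$. Insert both bounds on $m_2$ into the first equation and integrate $m_1$ from $0$ to $x$. ∎

**Proof of Proposition 4.2.** Let $0\le s\le s_0=1-\frac5{2d}$, and note that $s_0\ge0.99$. By Lemma B.2, $xM_d(x)$ is nondecreasing on $[0,2ds_0]$. Hence

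$$
D(s)\le M_d(2ds)\,\mathbb EX^{-1}=\frac d{d-1}M_d(2ds).
$$

For $b\ge128$ we have $\vartheta\le1.0403$. Since $d\ge256$, Lemma B.2 yields

$$
\begin{aligned}
\log A&\ge-\tfrac32\log(1+s)-0.976/d,\\
\log B&\ge-\tfrac32\log(1+s/2)-(0.434-0.992s)/d,\\
\log D&\le-\tfrac32\log(1+2s)+(1.002-0.830s^2)/d.
\end{aligned}
$$

The terms in $s$ come from $\frac{3s}{(2+s)(d+2)}\ge\frac{0.992s}d$ and $\frac{15}{8(d+1)}\big(\frac{2s}{1+2s}\big)^2\ge\frac{0.830s^2}d$.

At $s_0$, these bounds and $N\le d$ give

$$
\log(2^{3/2}D/B)\le\frac{1.259-0.359}d<\log\frac d{d-1}\le\log(1+\varepsilon).
$$

At $s=0$, we have $2^{3/2}D/B=2^{3/2}>1+\varepsilon$. Thus some $s\in(0,s_0)$ satisfies the equality in Lemma B.1. It remains to check the inequality.

If $s\le0.1$, Jensen's inequality gives $A(s)\ge e^{-3s/2}>2^{-1/2}\ge2^{-3/2}(1+\varepsilon)$. Otherwise, use $\log y\ge1-1/y$ to get

$$
\log\frac{AB}D\ge(1-s)\Big(\frac{3s}{4(1+2s)}-0.0104\Big)-\frac{0.590}d.
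$$

The right side is concave in $s$. Its first term exceeds $0.04$ at $s=0.1$ and exceeds $0.596/d$ at $s=s_0$. It is therefore positive on $[0.1,s_0]$, so $A>D/B$ there. Lemma B.1 applies. ∎

## C Proofs: Sharp Thresholds

Work under the assumptions of Theorem 4.3, allowing $\tau=\tau_J$. Put

$$
\eta=2^JJ!\,\tau=\lim J!\,\alpha^{-J}/\varepsilon,\qquad e_S=e^{-Su},\qquad W_q(S)=\langle q,e_S\rangle.
$$

We have

$$
\partial_S^j\Phi_S=(-u)^j\frac{\alpha^j}{(\alpha)_j}\,{}_0F_1(;\alpha+j;-\alpha Su),\qquad|\partial_S^j\Phi_S|\le u^j.
$$

Hence $\partial_S^j\Phi_S\to(-u)^je_S$ in $\mathcal H$, locally uniformly on $[0,\infty)$. Together with (2), this shows that if $q_d\to q$, then $V_{q_d}\to W_q$ uniformly on $[0,\infty]$, and locally uniformly with all derivatives.

### C.1 The Limiting Problem

Let $E=\operatorname{span}(ug,\dots,u^{2J-1}g)$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Define

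$$
\Psi_S=\frac{e_S-\sum_{j<2J}(S-1)^j(-u)^jg/j!}{(S-1)^{2J}},\qquad\Psi_1=\frac{u^{2J}g}{(2J)!}.
$$

For $q\perp E$, we have $W_q(S)-W_q(1)=(S-1)^{2J}\langle q,\Psi_S\rangle$.

**Lemma C.1.** *There are $\sigma\ge0$ and $s\in[0,1)$ such that $h_*=\Pi(\sigma\Psi_s-\eta\Psi_1-g)$ and $W=W_{h_*}$ satisfy the following.*

1. *$W-W(1)$ has a zero of order exactly $2J$ at $1$ and is positive on $[0,\infty]\setminus\{s,1\}$.*
2. *If $\tau<\tau_J$, then $W(s)>W(1)$.*
3. *If $\tau\ge\tau_J$, then $W(s)=W(1)$. Either $W''(s)>0$, or $s=0$ and $W'(0)>0$. The latter holds when $\tau$ is close enough to $\tau_J$.*
4. *$\sigma>0$ if and only if $\tau>\tau_J$.*

*Proof.* First take $\sigma=s=0$. Then $h_*=g\sum_{j\le2J}p_ju^j$, with $p_0=-1$ and $p_{2J}=-\eta/(2J)!$. In the variable $z=\sqrt{3/(S+2)}\in[0,\sqrt{3/2}]$, formula (1) gives

$$
\sqrt3\,\frac{dW}{dz}=\sum_jp_j(3/2)_j3^{-j}z^{2j}.
$$

Orthogonality to $E$ forces a zero of order at least $2J-1$ at $z=1$. The first and last coefficients then determine the polynomial:

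$$
\sqrt3\,\frac{dW}{dz}=(z^2-1)^{2J-1}(1-\kappa z^2),\qquad\kappa=\frac{\eta\,(3/2)_{2J}}{9^J(2J)!}.\tag{8}
$$

Consequently $\sqrt3\,(W(0)-W(1))=I_{2J-1}-\kappa(I_{2J-1}+I_{2J})$, which has the sign of $\tau_J-\tau$.

If $\tau\le\tau_J$, then $\kappa<1$. The function (8) is negative for $z<1$. For $z>1$ it is first positive and changes sign at most once. This proves the claims for $\tau\le\tau_J$.

Now let $\tau>\tau_J$. Choose $(\sigma,s)\in[0,\infty)\times[0,1]$ minimizing $\|h_*\|$. A minimizer exists because $\Pi\Psi_s$ is continuous and never zero. At $\sigma=0$ we have $\langle h_*,\Psi_0\rangle<0$, so the minimizer has $\sigma>0$. Put $F(S)=\langle h_*,\Psi_S\rangle$. Stationarity gives $F(s)=0$. It also gives $F'(s)\ge0$ if $s<1$, and $F'(s)\le0$ if $s>0$.

Suppose $s=1$. Then (8) holds with $\eta-\sigma$ in place of $\eta$, and $F(1)=0$ forces $\kappa=1$. This gives $F'(1)>0$, a contradiction. Hence $s<1$.

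Let $m=\sigma(1-s)^{-2J}$ and $y=1/(S+2)$. By (1), $W$ extends to $S>-1-s$, and

$$
(S+2)^{3/2}W'(S)=-\tfrac m2\big(1-(1-s)y\big)^{-3/2}+Q(y)
$$

for a polynomial $Q$ of degree at most $2J$. The derivative of order $2J+1$ in $y$ never vanishes. So $W'$ has at most $2J+1$ zeros, counted with multiplicity.

We can locate all of them. There are $2J-1$ at $S=1$. Rolle's theorem gives one in $(s,1)$. There is one in $(-1-s,s]$, since $W'\to-\infty$ at the left endpoint and $W'(s)\ge0$. This last zero is $s$ itself if $s>0$. The signs of $W'$ are therefore $-,+,-,+$, which proves claim 1 and the alternative in claim 3.

Finally, let $\tau\downarrow\tau_J$. At $\tau_J$ the choice $\sigma=0$ has $F\ge0$, so every $\sigma>0$ gives a strictly larger norm. By compactness, the minimizing $\sigma$ tends to zero. Thus $W'(0)>0$ for $\tau$ near $\tau_J$, and the sign pattern forces $s=0$. ∎

### C.2 Convergence of the Minimizer

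Write $T=\sqrt\alpha\,(S-1)$. All moments of $T$ under $\gamma$ converge to those of $\mathcal N(0,1)$. Let $\mathrm{He}_J$ be the monic Hermite polynomial, whose zeros are the atoms of $\mathrm{GH}_J$, and put $\pi(S)=\alpha^{-J/2}\mathrm{He}_J(T)$.

**Lemma C.2.** *We have $h\to h_*$ in $\mathcal H$, and $\int\min(1,\pi^2)\,d\mu=O(\varepsilon)$.*

*Proof.* We first construct competitors. Fix a finitely supported positive measure $\nu$ on $[0,\infty)$ and reals $b_1,\dots,b_{2J-2}$. Set $b_0=-\nu([0,\infty))$ and $b_{2J-1}=0$.

The map from $J$ weights and $J$ nodes to the moments of orders $0,\dots,2J-1$ is a local diffeomorphism at $\mathrm{GH}_J$. Indeed, its Jacobian is a confluent Vandermonde determinant times the product of the weights. Since $\varepsilon\alpha^{J-1}\to0$, there are positive $J$-atomic measures $\nu_d$, converging to $\mathrm{GH}_J$ in the variable $T$, such that

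$$
\int(S-1)^j\,d(\nu_d-\gamma)=\varepsilon b_j\qquad(0\le j<2J).
$$

Testing against $\mathrm{He}_J^2$ shows that $\int T^{2J}d(\nu_d-\gamma)\to-J!$. The measure $\nu_d+\varepsilon\nu$ is a probability measure, and Taylor's formula gives

$$
\varepsilon^{-1}(\Phi_{\nu_d+\varepsilon\nu}-g)\longrightarrow\sum_{j=1}^{2J-2}\frac{b_j}{j!}(-u)^jg+\int(e_S-g)\,d\nu-\eta\Psi_1.
$$

The first two terms range over a convex cone. Letting $S\to1$ from either side shows that its closure contains $\pm u^{2J-1}g$. The closure therefore contains $E+\sigma\Psi_s$. By optimality of $\mu$,

$$
\limsup\|h\|\le\|h_*\|.\tag{9}
$$

For the reverse bound, interpolate $S\mapsto\Phi_S$ at the doubled zeros of $\pi$ by Newton's formula. The divided differences of orders $1,\dots,2J-1$ converge to a basis of $E$. Call their span $E_d$. The remainder is $\pi(S)^2\Psi_S^d$, where $\Psi^d_S$ is uniformly bounded in $\mathcal H$ and converges locally uniformly to $\Psi_S$. The measures $\varepsilon^{-1}\pi^2\gamma$ converge weakly to $\eta\delta_1$. Hence, modulo $E_d$,

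$$
h=\varepsilon^{-1}\int\pi^2\Psi_S^d\,d\mu-\eta\Psi_1-g+o(1).
$$

Let $h_0$ be the vector of Lemma C.1 for $\tau=0$. Fix $\delta>0$ and put $q=h_*+\delta h_0$. Its projection $q_d$ onto $E_d^\perp$ converges to $q$. If $x$ is a zero of $\pi$, then for some $c>0$, all large $d$ and all $S\ge0$,

$$
\pi(S)^2\langle q_d,\Psi_S^d\rangle=V_{q_d}(S)-V_{q_d}(x)\ge c\min(1,\pi(S)^2).
$$

Near $1$, this follows from $\langle q,\Psi_1\rangle>0$. Elsewhere it follows from uniform convergence of the potentials. Therefore

$$
\langle q,h\rangle\ge c\,\varepsilon^{-1}\int\min(1,\pi^2)\,d\mu-\langle q,\eta\Psi_1+g\rangle-o(1).
$$

Since $\|h\|\le1$, this proves the second assertion. Dropping the integral and letting $\delta\to0$ gives

$$
\liminf\langle h_*,h\rangle\ge-\langle h_*,\eta\Psi_1+g\rangle=\|h_*\|^2,
$$

because $\sigma\langle h_*,\Psi_s\rangle=0$. Together with (9), this yields $h\to h_*$. ∎

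**Proof of Theorem 4.3.** By Lemma C.2, $V_h\to W$. The atoms of $\mu$ can therefore accumulate only at $1$ and, when $\tau\ge\tau_J$, at $s$.

Each atom near $1$ is at least a double zero of $V_h+\theta$. Since $W^{(2J)}(1)\ne0$, there are at most $J$ of them. Let $\mu^1$ be this part of $\mu$. Near $s$, the potential is strictly convex or strictly increasing, so there is at most one atom. Call its location $s_d$ and its mass $\varepsilon m_d$. If it is absent, set $s_d=s$ and $m_d=0$.

We have $(S-1)^{2J}\le C_J(\pi^2+\alpha^{-J})$, so Lemma C.2 gives $\int(S-1)^{2J}d\mu^1=O(\varepsilon)$. Since the support of $\mu^1$ shrinks to $1$, we get $\int|S-1|^{2J+1}d(\mu^1+\gamma)=o(\varepsilon)$. Taylor's formula now gives

$$
h+g=m_d\Phi_{s_d}+\sum_{j=0}^{2J}\frac{\beta_j}{j!}\,\partial_S^j\Phi_1+o(1),\qquad
\beta_j=\varepsilon^{-1}\int(S-1)^j\,d(\mu^1-\gamma).
$$

The vectors on the right converge to linearly independent vectors. The coefficients thus converge to those of $h_*+g$. In particular, $m_d\to\sigma(1-s)^{-2J}$. With $G\sim\mathcal N(0,1)$, we also obtain

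$$
\int T^j\,d\mu^1=\mathbb EG^j+\varepsilon\alpha^{j/2}\beta_j+o(1)\qquad(0\le j\le2J).\tag{10}
$$

The moments up to order $2J-2$ converge to Gaussian moments. Their $J\times J$ Hankel matrix is eventually nonsingular, so $\mu^1$ has exactly $J$ atoms.

If $\tau<\tau_J$, there is no other atom. If $\tau>\tau_J$, there is exactly one, and its mass is of order $\varepsilon$. When $s=0$ and $W'(0)>0$, the potential $V_h$ is strictly increasing near $0$, so $s_d=0$. ∎

**Proof of Theorem 4.4.** By passing to subsequences, assume that $N/d^J$ converges in $[0,\infty]$.

If the limit is finite, then $\varepsilon\alpha^{J-1/2}\to0$, and (10) gives convergence of the moments up to order $2J-1$. These moments determine a $J$-atomic measure continuously wherever the Hankel matrix is nonsingular. Hence $\mu^1\to\mathrm{GH}_J$ in the variable $T$, and the remaining mass tends to zero.

If the limit is infinite, apply the preceding proof with $J+1$ in place of $J$ and $\tau=0$. Then $\mu$ has $J+1$ atoms, and its moments in $T$ converge to Gaussian moments up to order $2J$. By (8) with $\kappa=0$, the coefficient $\beta_{2J+1}$ has a nonzero limit. Since $\varepsilon\alpha^{J+1/2}\to\infty$, the moment of order $2J+1$ diverges, so an atom escapes to infinity. The laws are tight, and every limit has at most $J$ atoms. By uniform integrability, it has Gaussian moments up to order $2J-1$. It is therefore $\mathrm{GH}_J$. ∎

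## D Proofs: Number of Shells

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line.

### D.1 Upper Bound

**Lemma D.1.** *Suppose that $F=1+V_q$ satisfies $F\ge-\varepsilon/4$ on $[0,\infty)$ and $\int F\,d\gamma\le\varepsilon/4$. Then $K\le C\|q\|^4$.*

*Proof.* We first lower the dimension without losing zeros. Set

$$
v_m(r)=\theta+\big\langle h,\,{}_0F_1(;m/2;-r^2t^2/4)\big\rangle.
$$

The function $v_d$ has at least $2(K-1)$ positive zeros, counted with multiplicity. The power series gives

$$
(r^{m-2}v_m)'=(m-2)\,r^{m-3}v_{m-2}.
$$

Since $r^{m-2}v_m$ also vanishes at $0$, Rolle's theorem shows that $v_{m-2}$ has at least as many positive zeros as $v_m$. Descend to $m\in\{3,4\}$, and consider the entire function $f(S)=v_m(\sqrt{mS})$.

Apply (2) in dimension $m$, together with (6). For $S\ge L=16/\theta^2$, we get $f(S)\ge\theta/2$, so all positive zeros lie in $(0,L)$. By (3), $|f|\le3e^{12L}$ on the disc $|S-L|\le2L$. Jensen's formula gives

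$$
2(K-1)\log2\le\log(6e^{12L}/\theta).
$$

Hence $K\le C\theta^{-2}\le C\|h\|^{-4}$. Finally,

$$
\varepsilon\langle q,h\rangle=\varepsilon+\int F\,d\mu-(1+\varepsilon)\int F\,d\gamma\ge\varepsilon/4,
$$

so $\|h\|\ge1/(4\|q\|)$. ∎

**Proof of the upper bound in Theorem 4.5.** Put $x=d/\log N$, and let $C_0$ be a large absolute constant.

*Case $x\le C_0$.* Take $q(t)=-\sqrt{2/\pi}\,\sin(2Lt)/t$ with $L^2=\log(4/\varepsilon)$. Then $\|q\|^2\le CL$. For an independent standard normal $G$, Fourier inversion gives

$$
F(S)=\mathbb P\big(|\sqrt{dS}\,U_1+G|>2L\big)\ge0,\qquad\int F\,d\gamma\le e^{-L^2}=\varepsilon/4.
$$

By Lemma D.1, $K\le C\log(4N)\le C\Lambda$.

*Case $x>C_0$.* Let $n=\lceil4\Lambda\rceil$ and $z=2/\sqrt{S+3}$. Define

$$
F_0(S)=\frac1I\int_1^z(y^2-1)^{2n-1}dy,\qquad I=\int_0^1(1-y^2)^{2n-1}dy\ge\frac c{\sqrt n}.
$$

Since $|z^2-1|\le|S-1|/3$, we have $0\le F_0(S)\le C(S-1)^{2n}$.

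The function $F_0-1$ is an odd polynomial in $z$. By (1), $F_0=1+\langle q_0,e^{-Su}\rangle$, where $q_0=e^{-2u}p(u)$ for a polynomial $p$ of degree $2n-1$ with $p(0)=-2/I$. Since $F_0$ vanishes to order $2n$ at $1$, we have $\langle q_0,g\rangle=-1$ and $\langle q_0,u^jg\rangle=0$ for $1\le j<2n$. Consequently,

$$
\int q_0^2\,e^u\,w\,dt=\langle q_0,pg\rangle=2/I\le C\sqrt n.\tag{11}
$$

To transfer this function to dimension $d$, let $q_1=q_0\mathbf 1_{\{u\le\alpha/2\}}$, and let $\xi>0$ satisfy $\xi^2\sim\gamma$. Define $q$ by

$$
(qw)(t)=\mathbb E\big[\xi^{-1}(q_1w)(t/\xi)\big].
$$

Since $\mathbb E\,\Phi_S(t\xi)=e^{-Su}$, we have $V_q(S)=\langle q_1,e^{-Su}\rangle$. For $u\le\alpha/2$,

$$
\mathbb E\big[\xi^{-1}e^{u(\xi^2-1)}\big]=\mathbb E[\xi^{-1}]\,e^{-u}(1-u/\alpha)^{1/2-\alpha}\le Ce^u.
$$

Jensen's inequality and (11) then give

$$
\|q\|^2\le\int q_1^2\,\mathbb E\big[\xi^{-1}e^{u(\xi^2-1)}\big]w\,dt\le C\sqrt n,\qquad
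|F-F_0|\le\|q_0-q_1\|\le Cn^{1/4}e^{-d/8}.
$$

We have $n/d\le C/x$. For large $C_0$, Bernstein's inequality for $\chi_d^2$ yields

$$
\int(S-1)^{2n}d\gamma\le(Cn/d)^n\le x^{-n/2}\le x^{-2}/N.
$$

As $d>C_0\log N$, both $\int F_0\,d\gamma$ and $\sup|F-F_0|$ are at most $\varepsilon/8$ when $C_0$ is large. Lemma D.1 gives $K\le Cn\le C\Lambda$. ∎

### D.2 Lower Bound

**Proof of the lower bound in Theorem 4.5.** By (6), $\|\Phi_\mu-g\|\le2\varepsilon$. We show that this accuracy requires many shells. Put $Y=\alpha S$ and $\delta=\frac14\min(1,K/d)$. For $\operatorname{Re}\zeta>0$,

$$
e^{-\zeta Y}=\int_0^\infty{}_0F_1(;\alpha;-Yu)\,\frac{u^{\alpha-1}e^{-u/\zeta}}{\Gamma(\alpha)\zeta^\alpha}\,du.
$$

On the circle $|\zeta-\delta|=\delta^2$, this represents $e^{-\zeta Y}$ as the potential of a complex-valued vector with squared norm

$$
\frac{\sqrt\pi\,\Gamma(2\alpha-\frac12)}{\Gamma(\alpha)^2|\zeta|^{2\alpha}}\Big(2\operatorname{Re}\frac1\zeta-1\Big)^{\frac12-2\alpha}
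\le C|\zeta|^{-1/2}\Big(\cos\arg\zeta-\frac{|\zeta|}2\Big)^{\frac12-2\alpha}.
$$

The last bracket is at least $1-\delta$, and $\alpha\delta\le K/8$. On this circle, therefore,

$$
\Big|\int e^{-\zeta Y}d(\mu-\gamma)\Big|\le\Delta:=C\delta^{-1/4}e^K\varepsilon.
$$

Set $L=2K/\delta^2$, which is at least $\alpha+K$. Cauchy's estimates give

$$
\Big|\int Y^je^{-\delta Y}d(\mu-\gamma)\Big|\le L^j\Delta\qquad(0\le j\le2K).
$$

Let $y_1,\dots,y_K$ be the atoms of $\mu$ in the variable $Y$, and put $p(Y)=\prod_i\frac{Y-y_i}{L+y_i}$. The coefficients $a_j$ of $p^2$ satisfy $\sum_j|a_j|L^j\le1$. Since $p$ vanishes on the support of $\mu$,

$$
\int p(Y)^2e^{-\delta Y}d\gamma\le\Delta.\tag{12}
$$

We bound this integral from below on $[\alpha,\alpha+K]$. There, the $\mathrm{Gamma}(\alpha)$ density multiplied by $e^{-\delta Y}$ is at least $c\,d^{-1/2}e^{-2K}$. If $y_i\le2L$, the mean of $\log\frac{|Y-y_i|}{L+y_i}$ over the interval is at least $\log\frac K{6eL}$. If $y_i>2L$, the ratio is at least $1/3$ throughout. Jensen's inequality and (12) give

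$$
c\,Kd^{-1/2}e^{-2K}(c\delta^2)^{2K}\le C\delta^{-1/4}e^K\varepsilon.
$$

Since $Kd^{-1/2}\ge\delta^{1/2}$, we obtain $\varepsilon\ge(c\delta)^{5K}$. Hence $\log N\le CK\log(2+d/K)$.

Finally, put $y=(\log N)/K$. If $y\ge1$, the last inequality gives $y\le C\log y+C\log(2+d/\log N)$. In all cases, then, $y\le C\log(2+d/\log N)$. Together with $K\ge1$, this proves $K\ge c\Lambda$. ∎
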